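# Optimal Privacy Budget Tailoring in Few Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a fair model can be learned when a privacy budget $\rho$ is divided among $K$ possibly overlapping groups. Alabi & Wiggins (2023) proposed two stages: a private pilot chooses the division, and training spends it. We ask how much a pilot can gain, what it should estimate, and whether further stages help. For convex losses in $P$ dimensions and groups of size $\nu$, we show that the optimal excess worst-group loss with $r$ stages is
$$\tilde\Theta\left(\frac1\nu\sqrt{\frac{P+K\,P^{1/(2^r-1)}}{\rho}}\right),$$
provided that $\rho\le P/8$ and the rate is at most $P^{-1/4}$. The result extends to arbitrary group sizes. The optimal scheme allocates budget according to private estimates of the Lagrange multipliers. The lower bound holds for linear regression and allows arbitrary mechanisms within each stage. We also determine how the two-stage error depends on the pilot's budget, and show that allocation by standard errors gains nothing over a fixed division in the worst case. Our results are information-theoretic.

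## 1 Introduction

Differential privacy (Dwork et al., 2006) can cost some groups more accuracy than others (Bagdasaryan et al., 2019). In response, Alabi & Wiggins (2023) proposed *privacy budget tailoring*. Each group receives its own budget, the budgets sum to $\rho$, and the shares depend on the data. Their first stage privately estimates the standard error of each group. Their second stage optimizes a Lagrangian for fair regression, with less noise for groups whose standard errors are large. They report empirical gains and leave open how to divide the budget between the stages.

Tailoring is circular: learning who needs budget consumes budget, which must itself be allocated. The information that identifies the important groups may even be held by other groups. We therefore ask: *what is the best accuracy attainable when the budget can be tailored only $r$ times?*

For groups of equal size $\nu$, our answer is as follows, up to logarithmic factors.

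| Stages | $1$ | $2$ | $3$ | $r$ | $\approx\log_2\log_2P$ or more |
|---|---|---|---|---|---|
| $\rho\,\nu^2\cdot(\text{error})^2$ | $KP$ | $P+KP^{1/3}$ | $P+KP^{1/7}$ | $P+KP^{1/(2^r-1)}$ | $P+K$ |

When $K=P$, one pilot reduces the error by a factor of $P^{1/3}$, and further stages gain another factor of $P^{1/6}$.

The idea behind the upper bound is that *a group's influence on the model is controlled by its Lagrange multiplier*. If the multipliers are publicly known to precision $1/m$, a suitably tailored stage can learn them to precision $1/(Bm^2)$, where $B$ measures the budget available per group. After $r$ stages the precision is $B^{-(2^r-1)}$, and the model can be released once it reaches $1/P$. The lower bound realizes the same recursion in a regression problem.

The closest earlier guarantee is due to Zhou & Bassily (2024). For disjoint groups that all receive the same $(\epsilon,\delta)$ guarantee, they obtain the nearly optimal excess worst-group empirical loss $\tilde O(\sqrt P/(\nu\epsilon))$. An equal division of $\rho$ corresponds to $\epsilon\approx\sqrt{\rho/K}$, which gives the first column of the table. To our knowledge, no polynomial gain from data-dependent tailoring, and no lower bound in terms of its number of stages, was previously known.

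**Our contributions are the following:**

- We give an $r$-stage scheme for arbitrary group sizes and overlaps (Section 4).
- We prove a lower bound that matches it up to logarithmic factors for every $r$ (Section 5).
- For two stages, we find the optimal error as a function of the pilot's budget, and show that the standard-error rule can miss it by a polynomial factor (Section 6).

## 2 Background and Multi-Stage Tailoring

This section fixes the model and states the main theorem.

**Setup.** A dataset is $Z=(z_1,\dots,z_n)$. Individual $i$ belongs to a nonempty set $S_i\subseteq[K]$ of groups, and group $k$ has $n_k\ge1$ members. Put
$$n_{\min}=\min_k n_k,\qquad N=\sum_k n_k,\qquad V=\sum_k n_k^{-2},\qquad v_i=\big(\mathbb 1[k\in S_i]/n_k\big)_{k\in[K]}.$$
The decision set $\mathcal C$ is a nonempty closed convex subset of the unit ball of $\mathbb R^P$. The loss $\ell(\theta;z)\in[0,1]$ is convex and $1$-Lipschitz in $\theta$. The vector of group losses is $\ell(\theta,Z)=\sum_i\ell(\theta;z_i)v_i$.

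Unmarked norms are Euclidean, and $\|x\|_M^2=x^\top Mx$. The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\log(2+NP+\rho)$, uniformly in $r$.

**Remark.** Memberships are public and records are private. Note that replacing one individual while preserving all the group sizes cannot change $S_i$.

**Fairness Objectives.** Fix public thresholds $\eta\in\mathbb R^K$ and a nonempty compact convex set $\Lambda\subseteq\{\lambda\ge0:\|\lambda\|_1\le1\}$. Define
$$\mathcal L_Z(\theta,\lambda)=\langle\lambda,\ell(\theta,Z)-\eta\rangle,\qquad h(\theta)=\max_{\lambda\in\Lambda}\mathcal L_Z(\theta,\lambda),\qquad \mathcal E(\theta)=h(\theta)-\min_{\mathcal C}h .$$
The excess loss $\mathcal E$ is $1$-Lipschitz and takes values in $[0,1]$.

When $\Lambda$ is the probability simplex, $h$ is the largest violation of bounded group loss (Agarwal et al., 2019). If also $\eta=0$, it is the *worst-group loss*. The Lagrangian $f+G\max(0,g)$ of Alabi & Wiggins (2023) is covered when $f=\langle\pi,\ell\rangle$ is an average loss and $g=\max_k(\ell_k-\eta_k)$. Up to an additive constant it equals $(1+G)h$ for $\Lambda=\{(\pi+G\lambda)/(1+G):\lambda\ge0,\ \|\lambda\|_1\le1\}$.

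**Definition 2.1** (Tailored mechanism). *A mechanism $\mathcal M$ has **group budgets** $(\rho_1,\dots,\rho_K)$ if, for all $i$, all $Z,Z'$ differing only in $z_i$, and all $\gamma>1$, the Rényi divergence satisfies*
$$D_\gamma\big(\mathcal M(Z)\,\|\,\mathcal M(Z')\big)\le\gamma\sum_{k\in S_i}\rho_k .$$

This is zero-concentrated differential privacy (zCDP; Bun & Steinke, 2016) in which each individual pays the budgets of their groups.

**Definition 2.2** ($r$-stage scheme). *Let $Y_0$ be public random coins. At stage $t=1,\dots,r$, the scheme uses $Y_0,\dots,Y_{t-1}$ to choose budgets $(\rho^t_k)_{k\in[K]}$ and a mechanism with those group budgets. It runs the mechanism with fresh randomness and publishes the result $Y_t$. The output $\hat\theta\in\mathcal C$ is a function of the transcript. The scheme has **total budget** $\rho$ if $\sum_{t,k}\rho^t_k\le\rho$ on every transcript. Its **risk** is $\sup_Z\mathbb E\,\mathcal E(\hat\theta)$.*

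Adaptively chosen Rényi privacy parameters compose when their sum is surely bounded (Feldman & Zrnic, 2021, Theorem 3.1). Hence such a scheme is $\rho$-zCDP for every overlap pattern. The summed budget is a stronger requirement than $\rho$-zCDP, since the average group spends only $\rho/K$. Our lower bounds concern this summed accounting.

Let $\alpha_r$ be the optimal risk of $r$-stage schemes with total budget $\rho$, in the worst case over $\mathcal C,\ell,\eta,\Lambda$ and memberships with sizes $n_1,\dots,n_K$.

**Theorem 2.3.** *Let*
$$A_r=\sqrt{\frac1\rho\left(\frac{P}{n_{\min}^2}+P^{1/(2^r-1)}\,V\right)} .$$
*Then $\alpha_r=\tilde O(A_r)$. If $\rho\le P/8$ and $A_r\le P^{-1/4}$, then $\alpha_r=\tilde\Theta(A_r)$.*

Both bounds use a **schedule**, by which we mean real numbers $m_0=1,m_1,\dots,m_r=P$ with $m_t\ge m_{t-1}^2$. The *balanced* schedule is $m_t=B^{2^t-1}$ with $B=P^{1/(2^r-1)}$. It satisfies $m_t/m_{t-1}^2=B$ for every $t$.

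## 3 Multiplier-Based Budget Allocation & Smoothed Proximal Steps

We will approach a saddle point of $\mathcal L_Z$ through noisy public centers, regularizing more strongly around each new center. The difficulty is that noise in $K$ multipliers has a large Euclidean norm, and could bias a single multiplier at the next step. To prevent this, each step anticipates the noise of all later steps.

### 3.1 Smoothed Proximal Steps

**Setup and Notation.** For $x\in\mathbb R^P\times\mathbb R^K$, write $x=(x^\theta,x^\lambda)$. Fix $\sigma\in(0,1/2]$ and set
$$J=\lceil\log_{3/2}P\rceil,\qquad L=J+\lceil\log_{3/2}(1/\sigma)\rceil,$$
$$a_j=\sigma^{-1}(2/3)^{\max(j-J,0)},\qquad b_j=\sigma^{-1}(2/3)^j,\qquad M_j=\operatorname{diag}(a_jI_P,\,b_jI_K).$$
Let $H_L=M_L$. For $j<L$, let $H_j=M_j-M_{j+1}$, so that $0\preceq H_j\preceq\frac12M_{j+1}$. Let $\zeta_j\sim\mathcal N(0,\sigma^2b_jH_j)$ be independent. The $\theta$-block of $H_j$ vanishes for $j<J$, so the first $J$ steps move only the multipliers.

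Fix $Z$ and a nonempty closed convex set $U\subseteq\Lambda$. For a center $c\in\mathbb R^{P+K}$, let $\xi(c)$ be the unique saddle point on $\mathcal C\times U$ of
$$\mathcal L_Z(\theta,\lambda)+\frac{\|\theta-c^\theta\|^2}{2a_L}-\frac{\|\lambda-c^\lambda\|^2}{2b_L}.$$
Define maps $F_j=F_j^{Z,U}$ backward from $j=L$ by
$$F_L(c)=H_L^{-1}\big(c-\xi(c)\big),\qquad F_j(c)=\mathbb E\,F_{j+1}\big(c-H_jF_j(c)+\zeta_j\big).\tag{1}$$

**Lemma 3.1.** *The implicit equations (1) have unique solutions, and $\|F_j(c)-F_j(c')\|_{M_j}\le\|c-c'\|_{M_j^{-1}}$.*

A *run* started from $c_j$ is the process
$$w_l=F_l(c_l),\qquad c_{l+1}=c_l-H_lw_l+\zeta_l,$$
with endpoint $\xi=(\theta,\lambda)=\xi(c_L)$. By (1), the residuals $w_j,\dots,w_L$ form a martingale. This lets us bound them in any fixed direction with no loss polynomial in $K$.

### 3.2 Sensitivity Analysis for the Multipliers

Let $W_i(U)=\max_{\lambda\in U}\langle v_i,\lambda\rangle$ be the largest weight that $U$ can place on individual $i$.

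**Lemma 3.2.** *If $Z,Z'$ differ only in $z_i$, then for all $c$, $j$ and $U$,*
$$\big\|F^{Z,U}_j(c)-F^{Z',U}_j(c)\big\|^2_{M_j}\le4a_jW_i(U)^2+b_j\|v_i\|^2 .$$

Both lemmas are proved in Appendix B.

**Why allocate by multipliers?** The ratio $a_j/b_j$ grows to about $P$, so the first term carries the whole cost of the dimension. An individual pays this term only to the extent that their groups may have large multipliers. Since the multipliers sum to at most one, a scheme that knows them pays for the dimension once instead of $K$ times.

## 4 Group-Aware Learning in $r$ Stages

Each stage of our algorithm forms a public confidence set for the multipliers, tailors the budgets to that set, and takes several noisy steps. Given a schedule, let $j_t=\lceil\log_{3/2}m_t\rceil$ for $0\le t<r$, and let $j_r=L$. Put
$$\chi=\frac{\sigma^2(2/3)^{2L}}{4L},\qquad \Gamma=3\sqrt{2L\ln\big(4n(L+1)/\chi\big)} .$$

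---

**Algorithm 1** $r$-Stage Tailoring by Lagrange Multipliers

1. Set $c_0=0$.
2. For $t=1,\dots,r$:
   - Let $U_t=\{\lambda\in\Lambda:\ |\langle v_i,\lambda-c^\lambda_{j_{t-1}}\rangle|\le\Gamma\|v_i\|/m_{t-1}\text{ for all }i\}$. If this set is empty, replace it by a fixed singleton in $\Lambda$.
   - Let $\hat\lambda^t$ be the minimum-norm point of $U_t$, and announce
   $$\rho_k^t=\frac{25\,(j_t-j_{t-1})\,m_t}{\sigma^2n_k^2}\left(\hat\lambda^t_k+\frac{\Gamma^2}{m_{t-1}^2}\right).\tag{2}$$
   - For $j=j_{t-1},\dots,j_t-1$, publish $c_{j+1}=c_j-H_jF_j^{Z,U_t}(c_j)+\zeta_j$.
3. Return the projection $\hat\theta$ of $c_L^\theta$ onto $\mathcal C$.

---

**Lemma 4.1.** *For every preceding transcript, stage $t$ has the group budgets (2).*

**Lemma 4.2.** *Algorithm 1 has risk $O\big(\sigma\sqrt{L\log 2K}\big)$.*

The proofs are in Appendix B. The privacy guarantee holds whether or not the confidence sets are correct.

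**Theorem 4.3.** *Let $\iota=\ln(eNP/\sigma)$. For every schedule, Algorithm 1 is an $r$-stage scheme with risk $O(\sigma\iota)$, and stage $t$ spends at most*
$$O(\iota^2)\,\frac{j_t-j_{t-1}}{\sigma^2}\left(\frac{m_t}{n_{\min}^2}+\frac{m_t}{m_{t-1}^2}V\right).$$
*In particular, $\alpha_r=\tilde O(A_r)$.*

*Proof.* Both $L$ and $\Gamma$ are $O(\iota)$. The first two claims follow from Lemmas 4.1 and 4.2 by summing (2) over $k$ and using $\|\hat\lambda^t\|_1\le1$.

For the balanced schedule, the total budget is $O(\iota^3)\rho A_r^2/\sigma^2$. Take $\sigma=CA_r\log^{3/2}(2+NP+\rho)$ for a large constant $C$. Since $A_r\ge1/(N\sqrt\rho)$, we have $\iota=O(\log(2+NP+\rho))$, so the total is at most $\rho$. If this $\sigma$ exceeds $1/2$, a fixed output suffices. $\square$

## 5 Lower Bounds

Throughout this section the groups are disjoint, $\mathcal C$ is the unit ball, and $h$ is the worst-group loss for linear regression:
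$$\ell(\theta;(x,y))=\tfrac14(\langle\theta,x\rangle-y)^2,\qquad\|x\|\le1,\ |y|\le1 .$$

To an affine function $\phi(\theta)=\langle g,\theta\rangle+g_0$ with $\|g\|,|g_0|\le1$, associate the record $z[\phi]=(g/4,\,-1/2-g_0/4)$. Call $z[0]$ *blank*. If group $k$ holds $q$ copies of $z[\phi]$ and is otherwise blank, its loss is
$$\ell_k=\frac1{16}+\frac{q}{16n_k}\Big(\phi+\frac{\phi^2}4\Big).$$
Since $|\phi|\le2$ on $\mathcal C$,
$$\ell_k(\theta)\ge\frac1{16}+\frac{q\,\phi(\theta)}{16n_k},\qquad\text{and}\qquad\phi(\theta)\le0\ \Longrightarrow\ \ell_k(\theta)\le\frac1{16}.\tag{3}$$

### 5.1 Lower Bound for Any Number of Stages

For a unit vector $x$, let $Z(k,q,x)$ be the dataset in which group $k$ holds $q$ copies of $z[1-\langle x,\cdot\rangle]$ and all other records are blank. By (3), on this dataset
$$\mathcal E(\theta)\ge\frac{q}{16n_k}\big(1-\langle x,\theta\rangle\big).\tag{4}$$

**Theorem 5.1.** *Every scheme with total budget $\rho\le P/8$ has risk*
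$$\Omega\left(\min\left\{1,\sqrt{(P/n_{\min}^2+V)/\rho}\right\}\right).$$

*Proof.* Lemma A.2, applied to a smallest group, gives the term involving $P$.

For the other term, run the scheme on the all-blank dataset. Some group $k$ has expected total budget at most $\rho/(Vn_k^2)$. Choose a unit vector $x$ with $\mathbb E\langle x,\hat\theta\rangle\le0$ in this run, and let $q=\min\{n_k,\lfloor n_k\sqrt{V/(8\rho)}\rfloor\}$.

By Lemma A.1 and Pinsker's inequality, the transcripts on the blank dataset and on $Z(k,q,x)$ are within total variation $1/4$. Thus $\mathbb E\langle x,\hat\theta\rangle\le1/2$ on the latter, and (4) gives risk at least $q/(32n_k)$. This suffices if $q\ge1$. If $q=0$, then $V/\rho<8/n_k^2\le P/(\rho n_{\min}^2)$, and the first term suffices. $\square$

### 5.2 Lower Bound for $r$ Stages

We arrange the groups in a tree. The relevant groups at each level hold pointers to the relevant groups at the next level. We show that at stage $t$ the scheme has located few of the relevant groups of level $t$, so it gives them too little budget to learn their pointers.

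**Theorem 5.2.** *Suppose an $r$-stage scheme always spends at most $\bar\rho_t$ in its first $t$ stages, where $\bar\rho_r=\rho\le P/8$. For every schedule, its risk is*
$$\Omega\left(\frac{\min\{P^{-1/4},\alpha_*\}}{r^7\log 2N}\right),\qquad\text{where}\quad\alpha_*^2=\min_{1\le t\le r}\frac{V\,m_t}{m_{t-1}^2\,\bar\rho_t}.$$

*Proof.* For a large absolute constant $C$, set
$$\alpha=\frac{\min\{P^{-1/4},\alpha_*\}}{Cr^7\log2N},\qquad\beta=\frac1{6r},\qquad\varepsilon=\frac1{96r^2},\qquad d=\lceil1536r^3\ln(eK)\rceil .$$
Sorting the group sizes into dyadic ranges gives a number $\nu$ and $K'$ groups with sizes in $(\nu/2,\nu]$ such that $K'/\nu^2=\Omega(V/\log2N)$.

Theorem 5.1 already gives risk $\Omega(\alpha)$ in three cases:

- If $P<rd$, then $\alpha_*^2\le rdV/\rho$.
- If $K'<rm_{r-1}$, then $\alpha_*^2\le VP/(m_{r-1}^2\rho)=O(r\log2N)\,P/(n_{\min}^2\rho)$.
- If $\nu\alpha<1$, then $\alpha<1/n_{\min}\le\sqrt{P/\rho}/n_{\min}$.

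Assume from now on that none of these holds.

**The tree.** Let $\tilde m_t$ be the largest power of two not exceeding $\max\{1,m_t/(rd)\}$. Then
$$\frac{m_t}{2rd}\le\tilde m_t\le m_t,\qquad d\sum_{t=1}^r\tilde m_t\le P .$$
Take a tree with levels $1,\dots,r+1$. Level $t$ has $\tilde m_{t-1}$ nodes, and for $t\le r$ each of them has $\tilde m_t/\tilde m_{t-1}$ children.

Each node has a set of *options*. A node at level $t\le r$ has $\lfloor K'/(r\tilde m_{t-1})\rfloor$ options, and each such option is a different one of our $K'$ groups. Each of these levels therefore uses at least $K'/(2r)$ groups. A leaf has $d$ options, which are not groups. Unused groups are blank.

Give each non-root node $u$ its own block $\theta_u\in\mathbb R^d$ of coordinates. Label its options $o$ by unit vectors $e_{u,o}\in\mathbb R^d$ whose pairwise inner products lie in $[-\beta,\beta]$. At leaves, use the standard basis. Elsewhere, normalized random sign vectors work by Hoeffding's inequality, because $K^2e^{-d\beta^2/2}<1$. For $u$ at level $t\ge2$, define the score
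$$s_{u,o}(\theta)=\sqrt{r\tilde m_{t-1}}\,\langle\theta_u,e_{u,o}\rangle .$$
All scores at the root equal $1$.

**The data.** Let group $k$ be an option of node $u$ at level $t$. Give it a list $X_k$ containing one option $X_{k,u'}$ of each child $u'$ of $u$. All entries of all lists are independent and uniform. Define
$$\phi_k=s_{u,k}-\operatorname*{avg}_{u'\text{ child of }u}s_{u',X_{k,u'}}-2\beta .$$
The gradient of $\phi_k$ has norm at most $\kappa_t=\sqrt{2r\tilde m_{t-1}}$, and its constant term lies in $[-1,1]$. Group $k$ holds $q_t=\lceil16\nu\alpha\kappa_t/\beta\rceil$ copies of $z[\phi_k/\kappa_t]$ and is otherwise blank. These records fit: since $\nu\alpha\ge1$ and $\tilde m_{t-1}\le\sqrt P$,
$$q_t\le32\nu\alpha\kappa_t/\beta\le\nu/2 .$$

There is one exception. We fix below a *selected* option $o(\mathrm{root})$, and make the other root groups entirely blank. Selection then propagates down the tree: if $u'$ is a child of $u$, then $o(u')=X_{o(u),u'}$.

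**Accuracy requires following the pointers.** Define $\theta^*$ by $\theta_u^*=e_{u,o(u)}/\sqrt{r\tilde m_{t-1}}$ for $u$ at level $t\geq 2$, with unused coordinates zero. Then $\|\theta^*\|=1$. At $\theta^*$, selected options have score $1$, and unselected non-root options have scores in $[-\beta,\beta]$. Hence $\phi_k(\theta^*)\le0$ for every non-blank group, and $\min h\le1/16$ by (3).

Suppose $\mathcal E(\hat\theta)\le\alpha$. Then (3) gives $\phi_k(\hat\theta)\le\beta$ for every selected group. So the average selected score falls by at most $3\beta$ from one level to the next, and
$$\operatorname*{avg}_{u\text{ leaf}}s_{u,o(u)}(\hat\theta)\ge1-3r\beta=\tfrac12 .\tag{5}$$

**Flags.** Call a group at level $t\le r$ *flagged* if its cumulative budget through stage $t$ exceeds $R_t=2r\bar\rho_t/(\varepsilon K')$. Call a leaf option flagged if its score at $\hat\theta$ exceeds $1/4$. The flags at level $t$ are determined by $Y_0,\dots,Y_{t-1}$.

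At most an $\varepsilon$ fraction of the options at any level is flagged. For $t\le r$, this follows from the budget constraint. At the leaves, the squared scores sum to at most $r\tilde m_r$, so the flagged fraction is at most $16r/d\le\varepsilon$.

Let $p_t$ be the probability that the selected option of a uniformly random level-$t$ node is flagged. The flags at level $1$ do not depend on the data, so we can fix $o(\mathrm{root})$ with $p_1\le\varepsilon$.

**Eliminating one stage.** Fix a node $u$ at level $t\le r$. Condition on the lists at earlier levels, which determine $k=o(u)$, and then on all remaining lists except $X_k$. The entries of $X_k$ remain independent and uniform.

Let $\tilde Y$ be the transcript of the first $t$ stages, halted just before group $k$'s cumulative budget would exceed $R_t$. It is complete exactly when $k$ is not flagged. Independence and Lemma A.1 give
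$$\sum_{u'\text{ child of }u}I(X_{k,u'};\tilde Y)\le I(X_k;\tilde Y)\le q_t^2R_t .$$

Let $\mathcal F_{u'}$ be the set of flagged options of $u'$ if $\tilde Y$ is complete, and the empty set otherwise. This set is a function of $\tilde Y$. Comparing the joint law of $(X_{k,u'},\tilde Y)$ with the product of its marginals, Pinsker's inequality gives
$$\Pr[X_{k,u'}\in\mathcal F_{u'}]\le\frac{\mathbb E|\mathcal F_{u'}|}{\#\{\text{options of }u'\}}+\sqrt{I(X_{k,u'};\tilde Y)/2}.$$
Average over $u'$, the conditioning, and $u$, and add the probability of halting. By Jensen's inequality,
$$p_{t+1}\le p_t+\varepsilon+\sqrt{\frac{q_t^2R_t\tilde m_{t-1}}{2\tilde m_t}} .$$
For large $C$, our parameters satisfy
$$\frac{q_t^2R_t\tilde m_{t-1}}{\tilde m_t}=O\left(r^6\alpha^2\bar\rho_t\,\frac{\nu^2}{K'}\,\frac{\tilde m_{t-1}^2}{\tilde m_t}\right)=O\left(r^{10}\log^2(2N)\,\frac{\alpha^2}{\alpha_*^2}\right)\le2\varepsilon^2 .$$
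Therefore $p_{t+1}\le p_t+2\varepsilon$, and $p_{r+1}\le3r\varepsilon=1/(32r)$.

**Finishing the proof.** Let $f$ be the fraction of leaves whose selected option is flagged, so $\mathbb Ef=p_{r+1}$. The selected leaf scores have mean square at most $r$. If (5) holds, Cauchy–Schwarz gives $1/2\le1/4+\sqrt{fr}$, so $f\ge1/(16r)$. By Markov's inequality this has probability at most $1/2$. The risk is therefore at least $\alpha/2$. $\square$

*Proof of Theorem 2.3.* The upper bound is Theorem 4.3. If $2^r-1>\log_2P$, then $B<2$ and Theorem 5.1 gives the lower bound. Otherwise $r=O(\log\log 4P)$. Combine Theorem 5.1 with Theorem 5.2 for the balanced schedule and $\bar\rho_t=\rho$, where $\alpha_*^2=BV/\rho$. $\square$

## 6 Evaluating Two-Stage Schemes

We return to two stages, with pilot budget $\tau$, training budget $\mu$, and $\rho=\tau+\mu$. By Theorem 2.3, two stages match arbitrarily many, up to logarithms, when $\sum_k(n_{\min}/n_k)^2\le P^{2/3}$.

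### 6.1 The Split Between the Stages

**Corollary 6.1.** *Let $0<\tau\le\mu$ and $\rho\le P/8$, and define $A>0$ by*
$$A^2=\frac{P}{\mu\,n_{\min}^2}+V\min\left\{\frac P\mu,\ \Big(\frac{P}{\tau^2\mu}\Big)^{1/3}\right\}.$$
*If $A\le P^{-1/4}$, the optimal worst-case risk with stage budgets $(\tau,\mu)$ is $\tilde\Theta(A)$.*

*Proof.* Use the schedule with $m_1=\max\{1,(P\tau/\mu)^{1/3}\}$. The minimum in the statement equals $P/(m_1^2\mu)$. This is at most $m_1/\tau$, with equality if $m_1>1$.

In Theorem 4.3, the pilot costs nothing if $m_1=1$, and otherwise costs $O(\iota^3)m_1V/\sigma^2\le O(\iota^3)\tau A^2/\sigma^2$. The second stage costs $O(\iota^3)\mu A^2/\sigma^2$. So some $\sigma=\tilde O(A)$ meets both budgets. For the lower bound, apply Theorems 5.1 and 5.2 with $\bar\rho_1=\tau$ and $\bar\rho_2=\rho\le2\mu$. $\square$

Thus a pilot with $\tau\le\mu/P$ gives no polynomial gain. Beyond that point, the term involving $V$ contributes an error proportional to $\tau^{-1/3}\mu^{-1/6}$.

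### 6.2 Standard Errors as the Pilot Statistic

Consider $K\ge2$ disjoint groups of size $\nu$. The pilot of Alabi & Wiggins (2023) costs each group $O(\tau/K)$. It fits a pooled model and, for each group, sums the squared residuals clipped to $[0,\Delta^2]$. Adding Gaussian noise of variance $O(\Delta^4K/\tau)$ gives a statistic $T_k$. Group $k$ then receives $\mu T_k/\sum_{k'}T_{k'}$. If the fit fails or some $T_k\le0$, every group receives $\mu/K$.

**Proposition 6.2.** *Fix $\Delta\ge1/2$. There is a constant $C$ such that, if $\nu\ge C\sqrt{K\log(2K)/\tau}$ and $\rho\le KP/C$, this allocation followed by any second-stage mechanism has risk $\Omega(\min\{1,\sqrt{KP/\rho}/\nu\})$ for worst-group linear regression.*

*Proof.* Consider $Z(1,q,x)$. A blank record has squared residual $1/4$ under every model. With probability at least $1-1/K$, all the noise terms are at most $\nu/8$ in absolute value. In that case $T_k\ge\nu/8$ for $k\ne1$, while $T_1\le\nu(\Delta^2+1/8)$. So the expected total budget of group $1$ is $O(\rho/K)$, and Lemma A.2 applies. $\square$

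This is the one-stage rate. The proposition concerns worst-case data and is consistent with gains on particular datasets.

## 7 Additional Related Work

**Group-Specific Privacy.** Personalized privacy usually takes the budgets as given (Jorgensen et al., 2015; Cyffers & Ziani, 2026), whereas we choose them from the data. Cairney-Leeming et al. (2026) adapt sampling and clipping to privately updated group weights, while holding the privacy guarantee equal across groups.

**Private Saddle Points.** Increasing the regularization around successive noisy centers comes from recursive regularization (Allen-Zhu, 2018) and private localization (Feldman et al., 2020). Bassily et al. (2023) and Zhou & Bassily (2024) develop it for minimax problems, and Lemma 3.2 extends their type of stability argument. Hsu et al. (2016) privately release dual variables. Martingale optimality conditions are classical in multistage stochastic programming (Rockafellar & Wets, 1976). Here they give confidence sets for the multipliers that remain valid through later stages.

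**Rounds of Adaptivity.** On-demand sampling also replaces a product of dimension and number of groups by a sum (Blum et al., 2017), and Haghtalab et al. (2025) study its round complexity. That model limits which data the learner sees. Our mechanisms see all the data and are limited in what they publish. Our lower bound adapts pointer chasing and round elimination (Nisan & Wigderson, 1993; Miltersen et al., 1998). Joseph et al. (2020) use pointer chasing in local privacy. A similar squaring recursion governs parallel maximum finding (Valiant, 1975).

## 8 Conclusion

We determined the value of each additional stage of privacy budget tailoring, up to logarithmic factors. Lagrange multipliers suffice for an optimal allocation, and about $\log_2\log_2P$ stages give the full benefit of adaptivity.

Three questions remain. First, the maps (1) involve nested expectations and fixed points, and we do not give a polynomial-time implementation. Second, our matching lower bound covers rates up to $P^{-1/4}$, and coarser accuracy may need fewer stages. Third, the logarithmic gaps prevent us from identifying the best constant fraction of the budget for a pilot.

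## A Helper Lemmas for Section 5

We use group privacy for zCDP (Bun & Steinke, 2016): if a mechanism is $\rho$-zCDP, its output laws on datasets differing in $q$ records satisfy $D_\gamma\le\gamma q^2\rho$. In particular, their KL divergence is at most $q^2\rho$.

**Lemma A.1.** *Let the groups be disjoint, and let $Z,Z'$ differ in at most $q$ records, all in group $k$.*

1. *The transcript laws satisfy $\mathrm{KL}(Y_Z\|Y_{Z'})\le q^2\,\mathbb E_Z\sum_t\rho^t_k$.*
2. *If the transcript is halted just before group $k$'s cumulative budget would exceed $R$, the divergence is at most $q^2R$.*
3. *If a random variable $X$ indexes datasets whose pairwise transcript divergences are at most $D$, then $I(X;Y)\le D$.*

*Proof.* Given the past and the other groups' records, stage $t$ is $\rho_k^t$-zCDP in the records of group $k$. Its conditional KL divergence is thus at most $q^2\rho^t_k$, and the chain rule gives the first claim. The decision to halt depends only on the past, so the second claim follows in the same way. For the third, convexity of KL bounds $I(X;Y)$ by the expected divergence between the transcript laws at two independent copies of $X$. $\square$

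**Lemma A.2.** *Suppose group $k$ has expected total budget at most $R\le P/8$ on every dataset $Z(k,q,x)$. Then the risk is $\Omega(\min\{1,\sqrt{P/R}/n_k\})$.*

*Proof.* Let $q=\min\{n_k,\lfloor\sqrt{P/(8R)}\rfloor\}\ge1$, and let $X$ be uniform on $\{\pm P^{-1/2}\}^P$. Run the scheme on $Z(k,q,X)$. By Lemma A.1, $I(X;\hat\theta)\le P/8$.

For fixed $\theta\in\mathcal C$ we have $\ln\mathbb Ee^{s\langle X,\theta\rangle}\le s^2/(2P)$. The Donsker–Varadhan inequality therefore gives
$$s\,\mathbb E\langle X,\hat\theta\rangle\le P/8+s^2/(2P).$$
Taking $s=P/2$ shows that $\mathbb E\langle X,\hat\theta\rangle\le1/2$. By (4), the risk is at least $q/(32n_k)$. $\square$

## B Proofs for Sections 3 and 4

### B.1 Coupling Two Runs

Let $\xi=(\theta,\lambda)$ be the endpoint of a run for $(Z,U)$. The optimality conditions of the regularized saddle point give, for every $\xi'=(\theta',\lambda')\in\mathcal C\times U$,
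$$\mathcal L_Z(\theta,\lambda')-\mathcal L_Z(\theta',\lambda)\le\langle w_L,\xi-\xi'\rangle .\tag{6}$$
Unrolling the run, and using the martingale property with $\sum_{l\ge j}H_l=M_j$, gives
$$\xi=c_j-\sum_{l=j}^LH_lw_l+\sum_{l=j}^{L-1}\zeta_l,\qquad\mathbb E[\xi\mid c_j]=c_j-M_jw_j .\tag{7}$$

**Lemma B.1.** *Start runs for $(Z,U)$ and $(Z',U')$ at step $j$ from $c$ and $c'$, using the same noise. Assume their maps exist at step $j$ and are Lipschitz at later steps. Let $\delta_l=w_l-w'_l$ and $Q^2=\sum_{l=j}^L\mathbb E\|\delta_l\|_{H_l}^2$. Then*
$$\|\delta_j\|_{M_j}^2\le Q^2=\langle\delta_j,c-c'\rangle-\mathbb E\langle\delta_L,\xi-\xi'\rangle .\tag{8}$$
*If $c=c'$, then also $\mathbb E\|\xi-\xi'\|^2_{M_j^{-1}}\le Q^2$.*

*Proof.* The sequence $(\delta_l)$ is a square-integrable martingale, and $\xi-\xi'=c-c'-\sum_lH_l\delta_l$ by (7). Take the inner product with $\delta_L$, and use $\mathbb E\delta_L=\delta_j$ and $\mathbb E\langle\delta_L,H_l\delta_l\rangle=\mathbb E\|\delta_l\|^2_{H_l}$. This gives the equality in (8).

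Jensen's inequality gives $\mathbb E\|\delta_l\|^2_{H_l}\ge\|\delta_j\|^2_{H_l}$, and summing over $l$ gives the inequality. Finally, Cauchy–Schwarz in each coordinate gives $\|\sum_lH_l\delta_l\|^2_{M_j^{-1}}\le\sum_l\|\delta_l\|^2_{H_l}$. $\square$

*Proof of Lemma 3.1.* We use backward induction. The map $F_L$ exists because a continuous, strongly convex–strongly concave function on a product of compact convex sets has a unique saddle point.

For $j<L$, the inductive hypothesis and $H_j\preceq\frac12M_{j+1}$ show that
$$w\mapsto\mathbb EF_{j+1}(c-H_jw+\zeta_j)$$
is a $\frac12$-contraction in $\|\cdot\|_{M_{j+1}}$. So $F_j(c)$ exists and is unique.

For the Lipschitz bound at step $j\le L$, couple two runs for the same $(Z,U)$. Adding (6) for the two endpoints gives $\langle\delta_L,\xi-\xi'\rangle\ge0$. Then (8) gives
$$\|\delta_j\|^2_{M_j}\le\langle\delta_j,c-c'\rangle\le\|\delta_j\|_{M_j}\|c-c'\|_{M_j^{-1}} .\qquad\square$$

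*Proof of Lemma 3.2.* Couple the runs for $(Z,U)$ and $(Z',U)$ from the same center. The function $D=\ell(\cdot;z_i)-\ell(\cdot;z_i')$ is $2$-Lipschitz and satisfies $|D|\le1$. Adding (6) for the two endpoints gives
$$\begin{aligned}-\langle\delta_L,\xi-\xi'\rangle&\le D(\theta')\langle v_i,\lambda\rangle-D(\theta)\langle v_i,\lambda'\rangle\\&\le2W_i(U)\|\theta-\theta'\|+\|v_i\|\,\|\lambda-\lambda'\|\\&\le\sqrt{4a_jW_i(U)^2+b_j\|v_i\|^2}\;\|\xi-\xi'\|_{M_j^{-1}} .\end{aligned}$$
Taking expectations and applying Lemma B.1 gives $Q^2\le Q\sqrt{4a_jW_i(U)^2+b_j\|v_i\|^2}$. The claim follows from $\|\delta_j\|_{M_j}\le Q$. $\square$

### B.2 Privacy

*Proof of Lemma 4.1.* Fix the preceding transcript, and hence $U_t$. By the definition of $U_t$,
$$W_i(U_t)\le\langle v_i,\hat\lambda^t\rangle+2\Gamma\|v_i\|/m_{t-1}.$$
This also holds when $U_t$ is the fallback singleton. Cauchy–Schwarz and $\|\hat\lambda^t\|_1\le1$ give $\langle v_i,\hat\lambda^t\rangle^2\le\sum_{k\in S_i}\hat\lambda_k^t/n_k^2$. Hence
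$$W_i(U_t)^2\le\sum_{k\in S_i}\frac1{n_k^2}\left(2\hat\lambda^t_k+\frac{8\Gamma^2}{m_{t-1}^2}\right).$$

Every step $j$ of stage $t$ satisfies $a_j/b_j\le\frac32m_t$. Given $c_j$, the step publishes a Gaussian with covariance $\sigma^2b_jH_j$. Changing $z_i$ shifts its mean by $H_j\delta_j$, which lies in the range of the covariance. By Lemma 3.2, the resulting Rényi divergence satisfies
$$\frac{D_\gamma}{\gamma}=\frac{\|\delta_j\|^2_{H_j}}{2\sigma^2b_j}\le\frac{3m_tW_i(U_t)^2+\frac12\|v_i\|^2}{\sigma^2}\le\sum_{k\in S_i}\frac{25m_t}{\sigma^2n_k^2}\left(\hat\lambda^t_k+\frac{\Gamma^2}{m_{t-1}^2}\right).$$
The last inequality uses $m_t\ge m_{t-1}^2$ and $\Gamma\ge1$. Composing the $j_t-j_{t-1}$ steps gives (2). $\square$

### B.3 Accuracy

We use Gaussian concentration: if $G$ is a $\kappa$-Lipschitz real function of a standard Gaussian vector, then $\mathbb Ee^{s(G-\mathbb EG)}\le e^{s^2\kappa^2/2}$ for all $s$. In particular, $\operatorname{Var}G\le\kappa^2$.

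*Proof of Lemma 4.2.* We first analyze the *ideal* run, which starts at $c_0=0$ and uses $U=\Lambda$ throughout. We define sets $U_t$ from its centers as in Algorithm 1, although the ideal run does not use them.

**Step 1: The residuals are small.** Write $\zeta_j=\sigma\sqrt{b_j}H_j^{1/2}g_j$, with $g_j$ standard Gaussian. Given $c_j$, Lemma 3.1 shows that $M_{j+1}^{1/2}w_{j+1}$ is a Lipschitz function of $g_j$, with constant $\sigma\sqrt{b_j/2}\le\sigma\sqrt{b_{j+1}}$. Therefore:

- $w^\lambda_{j+1}$ is $\sigma$-Lipschitz in $g_j$.
- For $j\ge J$, $w^\theta_{j+1}$ is $(\sigma/\sqrt P)$-Lipschitz in $g_j$.

By the martingale property, for every unit vector $e\in\mathbb R^K$ and every $l$, the variable $\langle e,w_l^\lambda-w_0^\lambda\rangle$ is subgaussian with variance proxy $L\sigma^2$. Summing variances over the $P$ primal coordinates gives $\mathbb E\|w_L^\theta-w^\theta_J\|^2\le L\sigma^2$.

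Next, $c_0^\lambda=0$, $c_J^\theta=0$ and $b_0=a_J=1/\sigma$. Since $\|\theta\|,\|\lambda\|\le1$, the second identity in (7) gives $\|w_0^\lambda\|\le\sigma$ and $\|w_J^\theta\|\le\sigma$. Hence
$$\mathbb E\|w_L^\theta\|\le\sigma(1+\sqrt L),\qquad\mathbb E\|w_L^\lambda\|_\infty\le\sigma\big(1+\sqrt{2L\ln2K}\big).$$

**Step 2: The ideal output is accurate.** In (6), take $\theta'$ to minimize $h$ and $\lambda'$ to maximize $\mathcal L_Z(\theta,\cdot)$. This gives
$$\mathcal E(\theta)\le2\|w_L^\theta\|+2\|w_L^\lambda\|_\infty .$$
The projection of $c_L^\theta$ onto $\mathcal C$ lies within $a_L\|w_L^\theta\|\le\|w_L^\theta\|$ of $\theta$. By Step 1, its expected excess loss is $O(\sigma\sqrt{L\log2K})$.

**Step 3: The confidence sets contain the final multiplier.** Let $s=\Gamma/(3\sqrt L)\ge1$. For a unit vector $e$, the Gaussian $\langle e,\sum_{l\ge j}\zeta_l^\lambda\rangle$ has variance at most $\sigma^2b_j^2$. By Step 1 and a union bound, with probability at least $1-4n(L+1)e^{-s^2/2}=1-\chi$,
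$$|\langle e,w_j^\lambda\rangle|\le\sigma(1+s\sqrt L)\qquad\text{and}\qquad\Big|\Big\langle e,\sum_{l=j}^{L-1}\zeta_l^\lambda\Big\rangle\Big|\le s\sigma b_j$$
for all $j$ and all $e=v_i/\|v_i\|$. On this event, (7) gives
$$|\langle e,\lambda-c_j^\lambda\rangle|\le3s\sqrt L\,\sigma b_j=\Gamma(2/3)^j .$$
Since $(2/3)^{j_{t-1}}\le1/m_{t-1}$, we conclude that $\Pr[\lambda\notin U_t]\le\chi$ for every $t$.

**Step 4: Algorithm 1 is close to the ideal run.** Fix a step $j$ in stage $t$ and a history $c_0,\dots,c_j$, which determines $U_t$. Let $\pi_j$ be the conditional probability that the ideal endpoint has $\lambda\notin U_t$. By Step 3, $\mathbb E\pi_j\le\chi$ under the ideal law.

Apply Lemma B.1 to the runs from $c_j$ for $(Z,\Lambda)$ and $(Z,U_t)$. If $\lambda\in U_t$, each endpoint is feasible for the other problem, so adding (6) gives $\langle\delta_L,\xi-\xi'\rangle\ge0$. In all cases $\|\xi-\xi'\|^2_{H_L^{-1}}\le8/b_L$, because $a_L\ge b_L$. So (8) and Cauchy–Schwarz give
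$$Q^2\le\sqrt{8/b_L}\;\mathbb E\big[\mathbb 1[\lambda\notin U_t]\,\|\delta_L\|_{H_L}\big]\le Q\sqrt{8\pi_j/b_L}.$$
Hence $\|F_j^{Z,\Lambda}(c_j)-F_j^{Z,U_t}(c_j)\|^2_{H_j}\le8\pi_j/b_L$.

By the chain rule, the laws of $(c_0,\dots,c_L)$ satisfy
$$\mathrm{KL}(\text{ideal}\,\|\,\text{Algorithm 1})\le\sum_{j<L}\frac{8\,\mathbb E\pi_j}{2\sigma^2b_jb_L}\le4L\chi(3/2)^{2L}=\sigma^2 .$$
By Pinsker's inequality, the two laws are within total variation $\sigma$. Since $0\le\mathcal E\le1$, the risk of Algorithm 1 exceeds the bound of Step 2 by at most $\sigma$. $\square$
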